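# An Entropy-based Sum of Squares for Gaussian Covariates, and the Limits of Entropic Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li (2026) treats the exponentiated cross-entropy of a fitted model, its entropic variance, as a residual sum of squares, and tests nested models with the $F$-distribution of least squares. We study how far this idea can be carried when the dimension $p$ is proportional to the sample size $n$. Suppose that the negative log-likelihood is strictly convex with a Lipschitz gradient, that $p$ fitted and $k$ tested covariates are Gaussian noise, and that the reduced fit meets a weak nondegeneracy condition. The responses and any further covariates need follow no model. We prove that the deviance is asymptotically $\hat\alpha\chi^2_k$, with $\hat\alpha$ computed from two Euclidean norms. We also prove that one transform of the maximized likelihood, the statistical dimension of a convex cone, has asymptotically $\chi^2_k$ increments. For least squares this transform essentially recovers the entropic variance. For logistic regression under the global null, the entropic $F$-test is anti-conservative at every limiting ratio $p/n\in(0,1/2)$. In the separation window $p=n/2+O(\sqrt n)$, the deviance has order $\sqrt n\log\log n/(\log n)^{3/2}$ and a limit law with infinite mean. There, no transform of the entropy with a regularly varying derivative has $\chi^2_k$ increments under any normalization. The statistical dimension still does, given that the reduced fit exists.

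**List of Abbreviations: EV** (Entropic Variance); **MLE** (Maximum Likelihood Estimator); **OLS** (Ordinary Least Squares); **RSS** (Residual Sum of Squares).

# 1 Introduction

In OLS, each added noise covariate lowers the RSS by a fixed multiple of a $\chi^2_1$ variable, however many covariates have already been fitted. Li (2026) argues that the EV, $\exp(2\hat h)$, inherits this role in regular likelihood families, where $\hat h$ is the minimized negative log-likelihood per observation. If $D$ is the deviance for adding $k$ covariates to a model with $p$, the proposed test refers

$$F_{\mathrm V}=\frac{n-p-k}{k}\big(e^{D/n}-1\big)\tag{1}$$

to $F_{k,n-p-k}$ and needs no information matrix. Its derivation keeps $p$ fixed. In that paper's logistic simulations, the rejection rate for noise grows with the dimension and exceeds one half near separation (Tables 2 and S5).

High-dimensional theory explains part of this behavior. For logistic regression with Gaussian covariates and no signal, Sur et al. (2019) proved $D\Rightarrow\alpha(\kappa)\chi_k^2$ when $p/n\to\kappa\in(0,1/2)$. Sur and Candès (2019) allowed a signal, again at a fixed distance from the separation threshold. Bellec (2022) developed observable adjustments for convex M-estimators from derivative matrices of the fit. Chardon et al. (2026) bounded the full likelihood ratio in every dimension, which does not determine the law of a nested deviance. To our knowledge, the literature has not found that law inside the separation window.

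This paper shows that both aims of the EV, a calibration without information matrices and a likelihood-based sum of squares, can be met for smooth convex losses with Gaussian noise covariates. For nondegenerate fits,

$$D\approx\frac{\|q_p\|\,\|u_p\|}{\sqrt{p(n-p)}}\;\chi^2_k,\qquad \delta(H_{p+k})-\delta(H_p)\approx\chi^2_k .\tag{2}$$

Here $u_p$ is the fitted linear predictor, $q_p$ the score residual, $H_p$ the minimized total entropy, and $\delta$ a statistical dimension. The proofs require no quadratic expansion of the likelihood, so they apply when the fitted coefficients diverge. This lets us prove that the EV, and every transform resembling it, fails near logistic separation.

Sec. 2 defines $\delta$. Sec. 3 states the two $\chi^2$ laws, and Sec. 4 gives the lower bounds for logistic regression. Sec. 5 concludes. Proofs are in the *Supplementary Materials*.

# 2 The Statistical Dimension of a Fit

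## 2.1 Definitions

Condition on the responses, and let $L(u)$ be the negative log-likelihood of the linear predictor $u\in\mathbb R^n$. **Throughout, $L$ is strictly convex, $\nabla L$ is 1-Lipschitz, and $\inf L=0$.** The values $1$ and $0$ are normalizations. Least squares, logistic and probit regression are examples, and $L$ may change arbitrarily with $n$.

The covariate columns $g_1,g_2,\dots$ are independent $\mathcal N(0,I_n)$ vectors, independent of $L$. Put

$$V_j=\operatorname{span}(g_1,\dots,g_j),\qquad H_j=\inf_{V_j}L,\qquad \hat h_j=H_j/n,\qquad D=2(H_p-H_{p+k}),$$

and write $u_j$ for the minimizer when it exists. **We fix $k\ge1$ and $c\in(0,1/2)$, and assume $cn\le p\le(1-c)n$.**

An intercept and other **base covariates** are included by profiling. Minimize $L$ over their coefficients, assuming the minimum is attained, and regard the result as a function on the orthogonal complement of their span. Then $n$ denotes the dimension of that complement. This covers Gaussian designs with a single-index signal in the reduced model, by taking the true index as a base covariate.

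The dual function $\Phi(q)=\inf_u\{L(u)+q\cdot u\}$ has the following standard properties. It is upper semicontinuous, $\Phi(q)+\|q\|^2/2$ is concave, and $\Phi(0)=0$. At $q=-\nabla L(u)$ it is differentiable with gradient $u$. Moreover,

$$L(u)=\max_q\{\Phi(q)-q\cdot u\},\qquad H_j=\max_{q\in V_j^\perp}\Phi(q).\tag{3}$$

The last maximizer $q_j$ is unique and equals $-\nabla L(u_j)$ when $u_j$ exists. In that case define

$$\hat\alpha_j=\frac{\|q_j\|\,\|u_j\|}{\sqrt{j(n-j)}}.$$

For $0<s\le H_0$, let $C_s$ be the cone generated by the compact convex set $\{\Phi\ge s\}$. Let $C_0$ be the closure of the union of these cones. The **statistical dimension** (Amelunxen et al., 2014) at level $s$ is

$$\delta(s)=\delta(C_s)=\mathbb E\|\Pi_{C_s}G\|^2,\qquad G\sim\mathcal N(0,I_n),\tag{4}$$

where $\Pi$ denotes Euclidean projection. The function $\delta$ is nonincreasing and depends on $L$ alone.

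## 2.2 Interpretation via Noise Covariates and Recovery of OLS

By Eq. (S6), $\delta(s)+\frac12$ is exactly the expected number of noise covariates needed to push the entropy below $s>0$.

For $L(u)=\frac12\|y-u\|^2$, the cone $C_{H_j}$ is circular, and the squared sine of its half-angle is $R_j^2=1-\mathrm{RSS}_j/\|y\|^2$. Hence $\delta(H_j)=nR_j^2+O(1)$ (Amelunxen et al., 2014), and the leading term is affine in the Gaussian EV. Also, $\hat\alpha_j$ is the geometric mean of the regression and residual mean squares.

## 2.3 Nondegenerate Fits

Let $\gamma(s)=\min\{\|q\|^2:\Phi(q)\ge s\}$. Define two events, both determined by the reduced fit:

$$\mathcal E=\{H_p>0,\ u_p\text{ exists},\ \hat\alpha_p\le n^{-c}\|q_p\|^2\},\qquad \mathcal E^*=\mathcal E\cap\{\hat\alpha_p\le n^{-c}\gamma(H_p)\}.$$

These conditions are weak. In logistic regression with a bounded number of base covariates, inserting the linear predictor $\pm\log n$ into the definition of $\Phi$ gives $\gamma(s)\gtrsim s^2/(n\log^2n)$ for $s\ge4$. Thus, for $c<0.1$ and large $n$, $\mathcal E^*$ holds whenever $\hat h_p\ge n^{-0.1}$ and the root mean square fitted logit is at most $n^{0.7}$.

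# 3 Chi-square Laws for the Deviance and the Statistical Dimension

When $H_p>0$, put $\xi_i=g_{p+i}\cdot q_p/\|q_p\|$ for $1\le i\le k$. Given the reduced fit, $\|\xi\|^2$ is exactly $\chi_k^2$.

**Theorem 1 (Calibration without an Information Matrix).** *Under the assumptions of Sec. 2.1, for every $\varepsilon>0$ and uniformly in $L$ and $p$,*

$$P\Big(\mathcal E\cap\big\{\,|D/\hat\alpha_p-\|\xi\|^2|>\varepsilon\big\}\Big)\to0 .$$

**Theorem 2 (An Entropy-based Sum of Squares).** *Under the same assumptions, and with the same uniformity,*

$$P\Big(\mathcal E^*\cap\big\{\,|\delta(H_{p+k})-\delta(H_p)-\|\xi\|^2|>\varepsilon\big\}\Big)\to0 .$$

The scale $\hat\alpha_p$ may diverge and may remain random in the limit. Theorem 2 shows that it is nevertheless determined, asymptotically, by the likelihood value and the function $L$.

**Remark (Need for Nondegeneracy).** The factor $n^{-c}$ in $\mathcal E$ cannot be replaced by a large constant. Take $p=n/2$, $k=1$ and $L(u)=\frac12\sum_{i\le p+1}(1-u_i)^2$, plus a negligible multiple of $\sum_{i>p+1}u_i^2$. Then $\|q_p\|^2\Rightarrow\chi_1^2$ and $\|u_p\|=O_P(n)$, so $\hat\alpha_p/\|q_p\|^2=O_P(1)$. But $H_{p+1}$ is negligible, so $D$ is asymptotically determined by the reduced fit and is independent of $\xi$.

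# 4 The Limits of EV in Logistic Regression

In this section there are no base covariates, and the responses are fair coin flips independent of the design. Absorbing the response signs into the rows gives $L(u)=\sum_i\log(1+e^{-u_i})$. Let $N$ denote a standard normal variable.

## 4.1 Below the Separation Threshold

For $\tau,b>0$, define functions $u(z)$ and $q(z)$ by $q=1/(1+e^u)$ and $bq-u=\tau z$. Sur et al. (2019, Theorem 1) show that for $\kappa\in(0,1/2)$ the system

$$b^2\,\mathbb E\,q(N)^2=\kappa\tau^2,\qquad b\,\mathbb E\,q'(N)=\kappa\tau\tag{5}$$

has a unique positive solution. They also show that $D\Rightarrow\alpha(\kappa)\chi^2_k$ when $p/n\to\kappa$, where $\alpha(\kappa)=\tau^2/b$. The test in Eq. (1) is asymptotically exact only if $\alpha(\kappa)=1/(1-\kappa)$.

**Theorem 3 (Anti-conservativeness of the $F_{\mathrm V}$ Test).** *For every $\kappa\in(0,1/2)$, $\alpha(\kappa)>1/(1-\kappa)$. Hence, in this model, the limiting size of the $F_{\mathrm V}$ test strictly exceeds its nominal level.*

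## 4.2 Inside the Separation Window

**Theorem 4 (Critical Law of the Deviance).** *In the same model, let $p=n/2-x\sqrt n/2+o(\sqrt n)$ with $x\in\mathbb R$ fixed, and put*

$$a_n=\sqrt{\frac{2n}{\pi}}\;\frac{\log\log n}{(\log n)^{3/2}}.$$

*With $Q\sim\chi^2_k$ independent of $N$,*

$$\Big(\frac D{a_n},\ \delta(H_{p+k})-\delta(H_p)\Big)\Rightarrow\mathbf 1\{x+N>0\}\Big(\frac Q{x+N},\ Q\Big).\tag{6}$$

*The reduced MLE exists with limiting probability $P(x+N>0)$. Conditionally on its existence:*

1. *$\delta(H_{p+k})-\delta(H_p)\Rightarrow\chi^2_k$, while the $F_{\mathrm V}$ test rejects with probability tending to one.*
2. *If $v$ has a positive continuous derivative that is regularly varying at $0$, then no constants $A_n,B_n$ make $A_n\{v(\hat h_p)-v(\hat h_{p+k})\}+B_n$ converge to $\chi^2_k$.*

Part 2 covers the EV $e^{2h}$, the entropy and its powers, and the transforms $\log h$ and $\log(e^{2h}-1)$ behind the partial McFadden and Nagelkerke coefficients. It also excludes every deterministic Bartlett factor. Letting $x\to\infty$ shows that the worst-case size of the $F_{\mathrm V}$ test over $p$ tends to one.

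# 5 Conclusion and Future Work

For smooth convex losses and Gaussian noise covariates, nondegenerate fits admit a transform of the likelihood that behaves like a sum of squares. That transform depends on the loss. Near logistic separation, the Gaussian choice understates the scale of the deviance by a factor $n^{1/2-o(1)}$.

The results have limits. Computing $\hat\alpha_p$ or $\delta$ requires knowing which covariates form the base. Poisson regression is excluded because its gradient is not Lipschitz. The explicit law in Eq. (6) is proved only under the global null, and its iterated logarithms suggest slow convergence. Non-Gaussian designs and the corresponding law with a signal are natural next steps.

# Supplementary Materials

Write $\ell=\log n$ and $M=\lceil\ell^2\rceil$. "With high probability" (whp) means outside an event of probability $o(1)$. Asymptotic symbols are uniform in $L$ and in the indices concerned.

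# A Calibration of the Deviance

We compare all fits near step $p$ with the fit made $J$ steps earlier. The rotational symmetry in (b) below is also used by Sur et al. (2019), and the net argument in (c) follows Milman's proof of Dvoretzky's theorem.

**Theorem S1 (Local Form of the Entropy Path).** *Let $J=\lceil\ell^8\rceil$, $m=p-J$ and $Z_i=g_{m+i}\cdot q_m/\|q_m\|$. Whp on $\mathcal E$, for all $p-M\le j\le j'\le p+M$, the fit $u_j$ exists, $\|q_j-q_m\|=o(\|q_m\|)$, $\hat\alpha_j\sim\hat\alpha_p$, and*

$$\frac{2(H_j-H_{j'})}{\hat\alpha_p}=(1+o(1))\sum_{i=j-m+1}^{j'-m}Z_i^2+o(1).\tag{S1}$$

*Proof.*

**Step 1: Profiling**

On $\mathcal E$ we have $q_m\ne0$. Replacing $L(u)$ by $L(\|q_m\|u)/\|q_m\|^2$ changes neither the assumptions nor the claims, so take $\|q_m\|=1$. Put

$$f(v)=\inf_{u\in V_m}L(u+v)-H_m+q_m\cdot v .$$

The infimum equals $\max_{q\in V_m^\perp}\{\Phi(q)-q\cdot v\}$. Thus $f$ is convex, $f\ge f(0)=0$, and $\nabla f$ is 1-Lipschitz. It follows that $\|\nabla f\|^2\le2f$, so $\sqrt{2f}$ is 1-Lipschitz.

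Let $\Gamma=(g_{m+1},\dots,g_{p+M})$. Padding $b\in\mathbb R^i$ with zeros,

$$H_m-H_{m+i}=\sup_{b\in\mathbb R^i}\Theta(b),\qquad\Theta(b)=Z\cdot b-f(\Gamma b).\tag{S2}$$

Strong concavity of $\Phi$ gives

$$\|q_j-q_m\|^2\le2(H_m-H_j),\qquad j\ge m.\tag{S3}$$

Define the convex function $\bar f(t)=\mathbb E_Gf(tG)$, and let $t(r)$ be the least maximizer of $rt-\bar f(t)$ on $[0,1]$. The function $t(r)$ is nondecreasing. Since $\bar f'(t)\le nt$, we have $t(r)\ge1/n$ for $r\ge1$. Finally, set

$$r_i=\|(Z_1,\dots,Z_i)\|,\qquad \eta=\ell^{-3/2},\qquad t_0=t(r_J),\qquad t_\pm=t(r_J\pm\eta).$$

**Step 2: Four Events of High Probability**

Below, $i$ ranges over $|i-J|\le M$.

(a) *$r_J\sim\sqrt J$ and $|r_i-r_J|\le\eta/2$.* Given $V_m$, the $Z_i$ are independent standard normals, and $M/\sqrt J=o(\eta)$.

(b) *If $u_{m+i}$ exists, its coefficients $\hat b_i$ on $g_{m+1},\dots,g_{m+i}$ satisfy*

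$$\|\hat b_i\|\sim\sqrt J\,\|u_{m+i}\|\big/\sqrt{p(n-p)}.$$

Let $P^\perp$ be the projection onto $V_m^\perp$. The space $V_{m+i}$ determines the direction of $u_{m+i}$, and given this space, $V_m$ is a uniform subspace of it. Hence $\|P^\perp u_{m+i}\|^2/\|u_{m+i}\|^2$ is $\mathrm{Beta}(i/2,m/2)$. By Chebyshev's inequality and $M/J\to0$, all these ratios are $\sim J/p$. Also $P^\perp u_{m+i}=P^\perp\Gamma\hat b_i$, and all singular values of $P^\perp\Gamma$ are $\sim\sqrt{n-p}$.

(c) *For all $\|b\|\le1$,*

$$\Big|\sqrt{2f(\Gamma b)}-\sqrt{2\bar f(\|b\|)}\Big|\le\ell^5\|b\|+1/n .$$

Given $V_m$ and $b$, the first square root is a $\|b\|$-Lipschitz function of $\Gamma$, and its mean is within $\|b\|$ of the second. Gaussian concentration bounds the probability of a deviation above $\ell^5\|b\|$ by $2e^{-(\ell^5-1)^2/2}$. Take a union bound over an $n^{-2}$-net, which has $e^{O(\ell^9)}$ points. Whp both square roots are $2\sqrt n$-Lipschitz in $b$, which extends the bound to the ball.

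(d) *$t_-\sim t_0\sim t_+$.* The monotone function $\log t(r)$ varies by at most $\ell$ on $[1,\infty)$ and is determined by $V_m$. Given $V_m$, the density of $r_J$ is at most one. Hence $\mathbb E[\log(t_+/t_-);\,r_J\ge2]\le2\eta\ell\to0$.

From now on assume (a)–(d) and $\mathcal E$. Suppose that $1/n\le t\le n^{-c/4}$, that $\|b\|\le2t$, and that one of $f(\Gamma b)$ and $\bar f(\|b\|)$ is at most $4\sqrt J\,t$. Then (c) gives

$$|f(\Gamma b)-\bar f(\|b\|)|=O(\ell^7t^{3/2}+\ell^{10}t^2)\le t\,n^{-c/10}.\tag{S4}$$

**Step 3: The Radius $t_0$ Is Small**

By Eqs. (S2)–(S3), (b) and $\mathcal E$,

$$\tfrac12\|q_p-q_m\|^2\le H_m-H_p\le r_J\|\hat b_J\|\le4Jn^{-c}\|q_p\|.$$

Thus $\|q_p\|\to1$ and $H_m-H_p\le n^{-c/2}$.

Suppose $t_0>n^{-c/4}$. Then $t=n^{-c/4}/2$ is below $t_-$, so $\bar f(t)\le(r_J-\eta)t$. Taking $b=t(Z_1,\dots,Z_J)/r_J$ in Eqs. (S2) and (S4) gives

$$H_m-H_p\ge t(\eta-n^{-c/10})>n^{-c/2},$$

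a contradiction. Hence $t_0\le n^{-c/4}$.

**Step 4: Localization of the Maximizers**

Put $e=t_0n^{-c/10}$ and $\theta_i(t)=r_it-\bar f(t)$. By (a), the slope of $\theta_i$ is at least $\eta/2$ left of $t_-$ and at most $-\eta/2$ right of $t_+$. In particular, its maximum satisfies $\theta_i^*\ge\eta t_-/2\gg e$.

Let $b^*$ maximize $\Theta$ on $\{b\in\mathbb R^i:\|b\|\le2t_0\}$. Apply Eq. (S4) at $t(r_i)(Z_1,\dots,Z_i)/r_i$ to get $\Theta(b^*)\ge\theta_i^*-e>0$. Then $f(\Gamma b^*)\le r_i\|b^*\|$, so Eq. (S4) also applies at $b^*$:

$$\theta_i^*-e\le\Theta(b^*)\le\theta_i(\|b^*\|)+e .$$

Therefore $\|b^*\|$ is within $4e/\eta=o(t_0)$ of $[t_-,t_+]$. So $b^*$ is interior, and by concavity it is a global maximizer.

Since $L$ has a unique minimizer on $V_p$, it has no recession direction in $V_m$. The infimum defining $f$ is therefore attained, $u_{m+i}$ exists, and

$$\|\hat b_i\|\sim t_0,\qquad H_m-H_{m+i}=\theta_i^*+O(e).\tag{S5}$$

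**Step 5: Identification of the Scale**

Eqs. (S3) and (S5) give $\|q_{m+i}-q_m\|^2=O(\sqrt J\,t_0)=o(1)$. Then (b) yields $\hat\alpha_{m+i}\sim t_0/\sqrt J$. For $i\le i'$,

$$\theta^*_{i'}-\theta^*_i=\int_{r_i}^{r_{i'}}t(r)\,dr=(1+o(1))\,t_0\,\frac{r_{i'}^2-r_i^2}{2\sqrt J}.$$

Since $e\sqrt J/t_0\to0$, Eq. (S1) follows. ∎

*Proof of Theorem 1.* Take $j=p$ and $j'=p+k$ in Eq. (S1). Given $g_1,\dots,g_p$, each $Z_{J+i}-\xi_i$ is a centered normal variable, whose variance is $o(1)$ whp on $\mathcal E$. ∎

# B Increments of the Statistical Dimension

## B.1 Facts from Conic Geometry

For a closed convex cone $C\subset\mathbb R^n$, let $I_C\in\{0,\dots,n\}$ be distributed according to its intrinsic volumes, and put $\pi_j(C)=P(C\cap V_j^\perp\ne\{0\})$. We use three published facts (Amelunxen et al., 2014; McCoy & Tropp, 2014).

- **Steiner formula.** $\|\Pi_CG\|^2$ has the mixture law $\chi^2_{I_C}$. In particular, $\delta(C)=\mathbb EI_C$.
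- **Crofton formula.** If $C$ is not a subspace, then $\pi_j(C)=2P(I_C-j\text{ is positive and odd})$ for $j\ge0$.
- **Kinematic bound.** If $j\ge\delta(C)+z\sqrt n$, then $\pi_j(C)\le4e^{-z^2/8}$. If $j\le\delta(C)-z\sqrt n$, then $\pi_j(C)\ge1-4e^{-z^2/8}$.

The case $j=0$ of the Crofton formula gives $P(I_C\text{ odd})=1/2$. Summing over $j$,

$$\sum_{j\ge0}\pi_j(C)=2\,\mathbb E\lceil I_C/2\rceil=\delta(C)+\tfrac12.\tag{S6}$$

For $s>0$, Eq. (3) shows that $H_j\ge s$ exactly when $C_s\cap V_j^\perp\ne\{0\}$.

## B.2 An Exact Transfer Identity

For $r>0$, let $S(r,G)$ and $q(r,G)$ be the maximum and the maximizer of $\Phi$ on the convex cone $\{q:G\cdot q\ge\sqrt r\|q\|\}$. This is the auxiliary problem in the comparison inequalities of Gordon (1988) and Thrampoulidis et al. (2015). After summing over the dimension, the comparison becomes an identity.

**Theorem S2 (Transfer Identity).** *For every Borel set $B\subset\mathbb R^n\setminus\{0,q_0\}$,*

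$$\sum_{j\ge0}P(q_j\in B)=\int_0^\infty P\big(q(r,G)\in B\big)\,dr .$$

*Proof.* For $0<s\le H_0$, we have $S(r,G)\ge s$ exactly when $\|\Pi_{C_s}G\|^2\ge r$. Hence $\delta(s)=\int_0^\infty P(S(r,G)\ge s)\,dr$. Integrating Eq. (S6) over $s$ gives

$$\sum_{j\ge0}\mathbb EH_j=\tfrac12H_0+\int_0^\infty\mathbb ES(r,G)\,dr .$$

Let $\psi$ be smooth with compact support avoiding $0$ and $q_0$. For small $|\varepsilon|$, the function $\Phi+\varepsilon\psi$ is strongly concave and vanishes at $0$, so the identity holds for it too.

Every term is a maximum over a set that does not depend on $\varepsilon$. By strong concavity its maximizer is continuous at $\varepsilon=0$, so its derivative there is $\psi$ at the maximizer. The difference quotients are bounded by $\|\psi\|_\infty$ and vanish for $j\ge n$ or $r>\|G\|^2$. Differentiating gives $\sum_j\mathbb E\psi(q_j)=\int\mathbb E\psi(q(r,G))\,dr$. Such test functions determine both finite measures. ∎

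## B.3 Concentration and Approximate Concavity

For $s>0$ write

$$\rho(s)=\max\{G\cdot q/\|q\|:\Phi(q)\ge s\},\qquad W(s)=\|\Pi_{C_s}G\|^2=\rho(s)_+^2 .$$

Let $s'<s\le H_0$. Moving a point of $\{\Phi\ge s'\}$ toward $q_0$ and using strong concavity shows that it lies within $\sqrt{2(s-s')}$ of $\{\Phi\ge s\}$. Hence $\delta$ is continuous on $(0,H_0]$, and

$$\sqrt{\gamma(s')}\ge\sqrt{\gamma(s)}-\sqrt{2(s-s')}.\tag{S7}$$

Continuity of $\delta$ at $0$ follows from monotone convergence.

**Lemma S3 (Relative Concentration).** *There is a set $\mathcal G$ with $P(G\notin\mathcal G)\le n^{-10}$ on which the following holds. For all $C\subset C'$ among $\{0\}$, $\mathbb R^n$ and the cones $C_s$, with $d=\delta(C')-\delta(C)$,*

$$\|\Pi_{C'}G\|^2-\|\Pi_CG\|^2=d+O(\sqrt{d\ell}+\ell).\tag{S8}$$

*Also, whp $\delta(H_j)=j+O(\sqrt{n\ell})$ for all $j$ with $H_j>0$.*

*Proof.* Call the left side $Y$. Its gradient is $2(\Pi_{C'}G-\Pi_CG)$. Since $\Pi_CG\in C'$,

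$$\|\Pi_{C'}G-\Pi_CG\|^2\le\|G-\Pi_CG\|^2-\|G-\Pi_{C'}G\|^2=Y .$$

So $\sqrt Y$ is 1-Lipschitz, and $\mathbb EY=d$. Apply Gaussian concentration to all pairs from a grid of $O(n)$ cones, consisting of $\{0\}$, $\mathbb R^n$ and levels whose $\delta$-values are at most one apart. Monotonicity fills the gaps. The kinematic bound on the same grid gives the last claim. ∎

**Lemma S4 (Supporting Lines).** *Fix a sequence $\vartheta_n\to0$. Whp the following holds for every $j\in[cn/2,(1-c/2)n]$ such that $H_j>0$ and $u_j$ exists. If $s'\in(0,H_0]$ satisfies $|s'-H_j|\le\vartheta_n\|q_j\|^2$, and $d=\delta(H_j)-\delta(s')$ satisfies $|d|\le n^{3/4}$, then*

$$2(s'-H_j)\le\hat\alpha_j\{d+o(|d|+\ell^2)\}.\tag{S9}$$

*Proof.*

**Step 1: The Auxiliary Problem**

Let $G\in\mathcal G$ and $0<r<\|G\|^2$. Suppose that $q=q(r,G)$ satisfies

$$q=-\nabla L(u)\text{ for some }u\ne0,\qquad s=\Phi(q)>0,\qquad \delta(s)/n\in[c/4,1-c/4].\tag{S10}$$

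The optimality conditions give $u=\lambda(\sqrt r\,q/\|q\|-G)$ with $\lambda>0$ and an active constraint. Hence $u\cdot q=0$ and $\|u\|^2=\lambda^2(\|G\|^2-r)$.

Let $q'$ attain $\rho(s')$, and put $y_0=\lambda\|q\|(\sqrt r-\rho(s'))$. For every $y\ge y_0$ we have $u\cdot q'\le y\|q'\|/\|q\|$. By strong concavity,

$$s'-s\le\frac{y\|q'\|}{\|q\|}-\frac12\|q'-q\|^2\le y+\frac{y^2}{2\|q\|^2}.$$

If $|s'-s|\le\vartheta_n\|q\|^2$, the quadratic equation $y+y^2/(2\|q\|^2)=s'-s$ has two real roots, and $y_0$ must be at least the larger one. That is,

$$y_0\ge(1+O(\vartheta_n))(s'-s).$$

Taking $s'=s$ shows that $r=W(s)$. Now let $d=\delta(s)-\delta(s')$ with $|d|\le n^{3/4}$. Eq. (S8) gives

$$\rho(s)\sim\rho(s')\sim\sqrt{\delta(s)},\qquad\|G\|^2-r\sim n-\delta(s),\qquad W(s)-W(s')=d+o(|d|+\ell^2).$$

Substituting into $y_0$,

$$2(s'-s)\le\frac{\|q\|\,\|u\|}{\sqrt{\delta(s)(n-\delta(s))}}\{d+o(|d|+\ell^2)\}.\tag{S11}$$

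**Step 2: Transfer to the Regression**

By strict convexity, $q$ determines $u$. Fix the deterministic error sequence in Eq. (S11). Let $B$ be the set of $q$ that satisfy Eq. (S10) and violate Eq. (S11) for some admissible $s'$. Step 1 and Theorem S2 give

$$\sum_jP(q_j\in B)\le\mathbb E\big[\|G\|^2;\,G\notin\mathcal G\big]\to0 .$$

Almost surely $u_j\neq0$ for the indices in question. Lemma S3 allows us to replace $\delta(H_j)$ by $j$ under the square root. ∎

**Lemma S5 (Approximate Concavity).** *Let $0<s_1<s_2\le H_0$, $\rho(s_2)\ge0$ and $e\ge(s_2-s_1)^2/(8\gamma(s_1))$. For $s_1\le s\le s_2-e$,*

$$\rho(s)\ge(1-w)\rho(s_1)+w\rho(s_2),\qquad w=\frac{s+e-s_1}{s_2-s_1}.$$

*Proof.* Let $a_1,a_2$ attain $\rho(s_1),\rho(s_2)$. Choose $z\in[0,1]$ such that

$$w=\frac{z\|a_2\|}{(1-z)\|a_1\|+z\|a_2\|},$$

and put $q=(1-z)a_1+za_2$. The triangle inequality gives $G\cdot q/\|q\|\ge(1-w)\rho(s_1)+w\rho(s_2)$.

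With $\Delta=\|a_1-a_2\|$, we have $|w-z|\le z(1-z)\Delta/\sqrt{\gamma(s_1)}$. Strong concavity then gives

$$\Phi(q)\ge s_1+w(s_2-s_1)+z(1-z)\Big\{\frac{\Delta^2}2-\frac{\Delta(s_2-s_1)}{\sqrt{\gamma(s_1)}}\Big\}\ge s .\qquad∎$$

## B.4 Proof of Theorem 2

Work on $\mathcal E^*$ and on the events of high probability above. Write $a=\hat\alpha_p$.

**Step 1: Blocks of $M$ Covariates**

Theorem S1 and the law of large numbers give

$$H_{p-M}-H_p\sim H_p-H_{p+M}\sim aM/2,\qquad\hat\alpha_{p\pm M}\sim a .$$

Also $q_{p+M}\ne0$, so $H_{p+M}>0$. The two entropy differences are at most $n^{-c/2}\|q_p\|^2$, and the corresponding $\delta$-differences are $O(\sqrt{n\ell})$. Lemma S4 therefore applies from both ends of each block. Its two inequalities point in opposite directions, and together give

$$\delta(H_p)-\delta(H_{p-M})\sim\delta(H_{p+M})-\delta(H_p)\sim M .$$

**Step 2: Blocks of $k$ Covariates**

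Hold these levels fixed and take an independent $G\in\mathcal G$. By Eq. (S8), $\rho\sim\sqrt p$ on $[H_{p+M},H_{p-M}]$, and $\rho$ changes by $(1+o(1))M/(2\sqrt p)$ across each block.

Put $e=(H_{p-M}-H_{p+M})^2/(8\gamma(H_{p+M}))$. By $\mathcal E^*$ and Eq. (S7), $e=O(aM^2n^{-c})=o(a)$. Apply Lemma S5 on $[H_{p+M},H_p]$ and on $[H_{p+k},H_{p-M}]$:

$$\rho(H_{p+k})-\rho(H_p)\ge\frac{D/2-e}{H_p-H_{p+M}}\{\rho(H_{p+M})-\rho(H_p)\},$$

$$\rho(H_{p+k})-\rho(H_p)\le\frac{D/2+e}{H_{p-M}-H_p-e}\{\rho(H_p)-\rho(H_{p-M})\}.$$

The first inequality is trivial if $D/2<e$. Hence, uniformly over $G\in\mathcal G$,

$$W(H_{p+k})-W(H_p)=(1+o(1))D/a+o(1).$$

Average over $G$. The complement of $\mathcal G$ contributes $o(1)$, and Theorem 1 completes the proof. ∎

# C Logistic Regression

## C.1 Proof of Theorem 3

Evaluate $u$ and $q$ at $N$, and write $\alpha=\tau^2/b$. Gaussian integration by parts turns the second equation of (5) into $b\,\mathbb E[Nq]=\kappa\tau$. Since $u=bq-\tau N$,

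$$\mathbb E[uq]=0,\qquad\mathbb E[Nu]=-\tau(1-\kappa).\tag{S12}$$

**Step 1: Symmetrization**

Put $\sigma=b/\tau$, $v=\sigma^2/2-\sigma N$ and $T(y)=\tanh(y/2)$. As $q=(1-T(u))/2$,

$$v=u/\alpha+\sigma^2T(u)/2.\tag{S13}$$

Thus $u$ is an odd increasing function of $v$, and $u/v$ increases strictly with $|v|$. The density of $v$ at $y$ is $e^y$ times its density at $-y$. Hence $\mathbb E\psi(v)=\mathbb E[\psi(v)T(v)]$ for odd $\psi$. With $\psi=u$, the equation $\mathbb E[uq]=0$ becomes

$$\mathbb E\big[u\{T(u)-T(v)\}\big]=0.\tag{S14}$$

**Step 2: Single Crossing**

Write $T(u)-T(v)=(u-v)\omega$, where $\omega$ is the average of $T'$ between $v$ and $u$. It is positive and strictly decreasing in $|v|$.

As $|v|$ grows, $u(u-v)$ changes sign at most once, from negative to positive, and Eq. (S14) forces such a change. Let $\omega_0$ be the value of $\omega$ there. Then

$$\omega_0\,\mathbb E[u(u-v)]=\mathbb E[u(u-v)(\omega_0-\omega)]>0 .$$

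**Step 3: The Inequality**

Use Eq. (S12), then symmetrization with $\psi=u-v$, and then Eq. (S13):

$$\begin{aligned}\sigma^2\{\alpha(1-\kappa)-1\}&=\mathbb E[(u-v)(v-\sigma^2/2)]=\mathbb E[(u-v)(v-\sigma^2T(v)/2)]\\&=\frac1\alpha\mathbb E[u(u-v)]+\frac{\sigma^2}2\mathbb E[(u-v)^2\omega]>0 .\end{aligned}$$

Finally, $kF_{\mathrm V}\Rightarrow(1-\kappa)\alpha\chi_k^2$, while its critical value tends to that of $\chi_k^2$. ∎

## C.2 The Statistical Dimension near Separation

Here $\Phi(q)=\sum_i\operatorname{ent}(q_i)$ on $[0,1]^n$, where $\operatorname{ent}$ is the binary entropy. So $C_0$ is the nonnegative orthant and $\delta(0)=n/2$. Let $\phi$ be the standard normal density, and put

$$R(s)=n/2-\delta(s),\qquad F(t)=\mathbb E\operatorname{ent}(\min\{tN_+,1\}).$$

As $t\downarrow0$,

$$F'(t)=\int_0^{1/t}z\log\frac{1-tz}{tz}\,\phi(z)\,dz=\phi(0)\log(1/t)+O(1).\tag{S15}$$

For $y>0$, let $t_y$ solve $2nt^3\phi(1/t)=y\sqrt n$, and let $s_y=nF(t_y)$. Then $t_y^{-2}\sim\ell$ and $d\log y/dt_y\sim t_y^{-3}$. Thus, locally uniformly in $y$,

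$$s_y=s_1+\sigma_n(\log y+o(1)),\qquad\sigma_n=\frac{n\log\ell}{2\sqrt{2\pi}\,\ell^{3/2}}=\frac{a_n\sqrt n}4 .$$

**Lemma S6 (Edge Profile).** *For fixed $y>0$, $R(s_y)\sim y\sqrt n$. Consequently, $R(s_1+\sigma_nz)/\sqrt n\to e^z$ locally uniformly in $z$.*

*Proof.* Put $t=t_y$, $t_\pm=t\pm n^{-1/10}$ and $Y=\|G_+\|^2-W(s_y)\ge0$, so that $\mathbb EY=R(s_y)$. The Gaussian tail expansion gives

$$n\,\mathbb E(N-1/t_\pm)_+^2\sim2nt^3\phi(1/t)=y\sqrt n .$$

**Step 1: Upper Bound**

By Eq. (S15) and Hoeffding's inequality, $q=\min\{t_+G_+,1\}$ satisfies $\Phi(q)\ge s_y$, except with probability at most $e^{-n^{4/5}}$. In that case $q/t_+\in C_{s_y}$, so $Y\le\sum_i(G_i-1/t_+)_+^2$. Hence $\mathbb EY\le(1+o(1))y\sqrt n$, and $Y\le n^{0.6}$ whp.

**Step 2: Lower Bound**

Write $\Pi_{C_{s_y}}G=q/t'$ with $\Phi(q)\ge s_y$. Since $q\in[0,1]^n$,

$$Y=\|G-q/t'\|^2-\|G_-\|^2\ge\|G_+-q/t'\|^2\ge\sum_i(G_i-1/t')_+^2 .$$

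Suppose $t'\le t_-$ and $Y\le n^{0.6}$. Then $\|q-\min\{t'G_+,1\}\|\le n^{0.3}$. The function $\operatorname{ent}$ is Hölder of order $3/4$ and has bounded variation. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, uniformly in $t'$,

$$\Phi(q)/n\le F(t')+O(n^{-0.15})+O_P(n^{-1/2}).$$

This contradicts $F(t)-F(t_-)\ge n^{-1/10}$. So $t'>t_-$ whp, and Chebyshev's inequality gives $Y\ge(1-o_P(1))y\sqrt n$.

The second claim follows from the first and the monotonicity of $R$. ∎

## C.3 Proof of Theorem 4

Almost surely the rows of the design are in general position. A nonzero nonnegative vector in $V_p$ can then be perturbed to a positive one. So the reduced MLE exists exactly when $H_p>0$, and otherwise both statistics in Eq. (6) vanish.

**Step 1: The Law of $R(H_p)$**

We pass from Gaussian projections to intrinsic volumes, as in Goldstein et al. (2017). Fix $y\ge0$, with $s_0=0$, and put $I=I_{C_{s_y}}$. Since $\operatorname{Var}(N_+^2)=5/4$, Lemmas S3 and S6 give

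$$\big(\|\Pi_{C_{s_y}}G\|^2-n/2\big)/\sqrt n\Rightarrow\mathcal N(-y,5/4).$$

By the Steiner formula, $I/n\to1/2$ in probability. Given $I$, the variable $(\chi_I^2-I)/\sqrt n$ is then asymptotically $\mathcal N(0,1)$. Dividing characteristic functions yields $(I-n/2)/\sqrt n\Rightarrow\mathcal N(-y,1/4)$.

The Crofton formula gives $P(I>j)=(\pi_j+\pi_{j+1})/2$, and $\pi_j$ is nonincreasing. Hence $P(I>p)\le\pi_p\le P(I\ge p)$, so $\pi_p(C_{s_y})\to P(x+N\ge2y)$. Therefore

$$\big(\mathbf 1\{H_p>0\},\ R(H_p)/\sqrt n\big)\Rightarrow\big(\mathbf 1\{x+N>0\},\ (x+N)_+/2\big).\tag{S16}$$

**Step 2: The Scale $\hat\alpha_p$**

On $\{H_p>0\}$, Eq. (S16) and Lemma S6 give

$$H_p=s_1+O_P(\sigma_n),\qquad s_1\sim n\phi(0)\,t_1\log(1/t_1)\gg\sigma_n .$$

By Jensen's inequality, $\Phi(q)\le n\operatorname{ent}(\|q\|/\sqrt n)$ when $\|q\|\le\sqrt n/2$. Hence whp $\gamma(H_p)\gtrsim nt_1^2\sim n/\ell\gg\sigma_n$.

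Lemma S4 thus applies with $s'=H_p\pm\varepsilon\sigma_n$ for each fixed $\varepsilon>0$. Together with Lemma S6, it gives

$$\pm2\varepsilon\sigma_n\le\hat\alpha_pR(H_p)\{e^{\pm\varepsilon}-1+o_P(1)\}.$$

Letting $\varepsilon\downarrow0$,

$$\hat\alpha_p=(1+o_P(1))\,\frac{2\sigma_n}{R(H_p)}=(1+o_P(1))\,\frac{a_n}{2R(H_p)/\sqrt n}.\tag{S17}$$

**Step 3: Conclusions**

By Eq. (S17) and the bound on $\gamma(H_p)$, the event $\mathcal E^*$ with $c=1/4$ holds whp on $\{H_p>0\}$. Given the reduced fit, $\|\xi\|^2$ is $\chi_k^2$. Theorems 1 and 2, with Eqs. (S16)–(S17), now give Eq. (6), jointly with the indicator that the MLE exists.

Part 1 follows, since $F_{\mathrm V}\ge(n-p-k)D/(kn)\to\infty$ in conditional probability.

For part 2, on $\{H_p>0\}$ both $\hat h_p$ and $\hat h_{p+k}$ equal $(1+o_P(1))s_1/n$, and $s_1/n\to0$. The uniform convergence theorem for regularly varying functions gives

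$$v(\hat h_p)-v(\hat h_{p+k})=(1+o_P(1))\,v'(s_1/n)\,\frac D{2n}.$$

By the convergence of types theorem, every nondegenerate limit under affine normalization is an affine image of the law of $Q/(x+N)$ given $x+N>0$. That law has infinite mean, so no such image is $\chi^2_k$. ∎
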